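# Can the rate of accelerated proximal coordinate descent on nonseparable problems be proved as in the smooth case?

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the $\mathcal O((C+(\mathbb E[S_k^\#])_+)/k^2)$ bound of Chorobura, Glineur and Necoara for the accelerated coordinate method APPROX on convex composite problems with a nonseparable second term. The assumptions and constants are unchanged. The known proof expands each iterate over all earlier proximal points and tracks the coefficients. We instead lift the iteration by one dimension, so that the nonsmooth term becomes a linear coordinate. An inclusion of convex sets keeps the lifted iterates in the epigraph of that term, and the bound then follows by averaging one affine function.**

## I. INTRODUCTION

We consider random (block) coordinate descent for the composite problem

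$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x).\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and smooth along blocks of coordinates. The function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, but need be neither smooth nor separable.

**State of the art.** For $\psi\equiv0$, an accelerated coordinate method with rate $\mathcal O(1/k^2)$ was given in [6]. Fercoq and Richtárik [4] obtained this rate for separable $\psi$ with the algorithm APPROX, which was extended to strongly convex problems in [5] and to arbitrary samplings in [7]. For nonseparable $\psi$, the methods in [1], [3] accelerate coordinate descent on a smooth envelope of the objective. Chorobura, Glineur and Necoara [2] apply APPROX directly to (1). They recover the bound of [4] up to a term $S_k^\#$ that accounts for nonseparability.

The obstacle in the composite case is that APPROX extrapolates, so convexity does not immediately bound $\psi$ at the new iterate. The solution in [4], adopted in [2], [5], is to write each iterate as a convex combination of all earlier proximal points, with recursively computed weights. For smooth problems this obstacle is absent, and [7, Section 3] gives a separate, shorter proof for that case.

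**Contributions.** We prove the main result of [2], its Theorem 2, by an argument close to the one for smooth problems.

(i) We replace the weights, their recursion and their identities by a set inclusion (Lemma 1), which needs only that the parameters $\theta_k\le 1/N$ decrease.

(ii) We treat $f$ and $\psi$ together through one affine function, and analyze only the block step actually taken. No virtual update of all blocks is introduced.

## II. PRELIMINARIES

We use the setting of [2]. Let $[U_1,\dots,U_N]$ be an $n\times n$ permutation matrix with $U_i\in\mathbb R^{n\times n_i}$, and let $x^{(i)}=U_i^Tx$ be the $i$th block of $x$.

**Assumption 1:**

A.1. The function $f$ is differentiable, and there are constants $L_i>0$ such that

$$\|U_i^T(\nabla f(x+U_ih)-\nabla f(x))\|\le L_i\|h\|\qquad\forall x\in\mathbb R^n,\ h\in\mathbb R^{n_i},\ i=1,\dots,N.\tag{2}$$

A.2. Problem (1) has a solution.

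A.3. Both $f$ and $\psi$ are convex.

A.4. The proximal subproblems of $\psi$ along each block can be solved.

Put $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2$. Integrating (2) along a segment gives

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_L^2\quad\text{if $x$ and $y$ differ in at most one block.}\tag{3}$$

**Definition 1:** We call $x^\#\in\operatorname{dom}\psi$ a *coordinate-wise minimizer* if $F(x^\#)\le F(x^\#+U_id)$ for all $i$ and all $d\in\mathbb R^{n_i}$.

We also need the standard growth inequality at the minimizer of a strongly convex function (compare [8, Property 1]). If $\phi-\frac\sigma2\|\cdot\|_L^2$ is finite and convex on a convex set $H$, and $v_*$ minimizes $\phi$ on $H$, then

$$\phi(v_*)\le\phi(v)-\tfrac\sigma2\|v-v_*\|_L^2\qquad\forall v\in H.\tag{4}$$

Indeed, for $s\in(0,1)$,

$$\phi(v_*)\le\phi((1-s)v_*+sv)\le(1-s)\phi(v_*)+s\phi(v)-\tfrac\sigma2s(1-s)\|v-v_*\|_L^2.$$

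Subtract $(1-s)\phi(v_*)$, divide by $s$ and let $s\to0$.

## III. ALGORITHM APPROX

The method of [4], in the form studied in [2], is the following.

> **Algorithm 1 (APPROX).** Take $z_0=x_0\in\operatorname{dom}\psi$ and $\theta_0=1/N$. For $k\ge0$:
>
> 1. Set $y_k=(1-\theta_k)x_k+\theta_kz_k$.
> 2. Draw $i_k$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 3. Let $z_{k+1}$ be the minimizer, over $v\in z_k+\operatorname{range}U_{i_k}$, of
> $$\langle\nabla f(y_k),v\rangle+\psi(v)+\tfrac{N\theta_k}2\|v-z_k\|_L^2.$$
> 4. Set $x_{k+1}=y_k+N\theta_k(z_{k+1}-z_k)$ and $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$.

The parameters have the well-known properties [4], [8]

$$\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2},\qquad 0<\theta_{k+1}\le\theta_k\le\frac2{k+2N}.\tag{5}$$

The equality holds because $\theta_{k+1}$ is the positive root of $t^2=(1-t)\theta_k^2$. Solving it for $1/\theta_{k+1}$ gives $1/\theta_{k+1}=\frac12+\sqrt{\frac14+1/\theta_k^2}\ge\frac12+1/\theta_k$, and the inequalities follow.

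We now add one coordinate. Define

$$Q=\{(x,t)\in\mathbb R^{n+1}:t\ge\psi(x)\},\qquad G(x,t)=f(x)+t,$$

and write $\hat v=(v,\psi(v))\in Q$ for $v\in\operatorname{dom}\psi$. Step 3 keeps $z_k$ in $\operatorname{dom}\psi$, so we can repeat steps 1 and 4 in $\mathbb R^{n+1}$:

$$X_0=\hat z_0,\qquad Y_k=(1-\theta_k)X_k+\theta_k\hat z_k,\qquad X_{k+1}=Y_k+N\theta_k(\hat z_{k+1}-\hat z_k).\tag{6}$$

The first $n$ coordinates of $X_k$ and $Y_k$ are $x_k$ and $y_k$.

**Lemma 1:** For all $k\ge1$ we have $X_k\in Q$, that is, $F(x_k)\le G(X_k)$.

*Proof:* For $Z\in Q$ and $\tau\in[0,1]$, let $Q_\tau(Z)=\tau Z+(1-\tau)Q$ be the copy of $Q$ shrunk towards $Z$. Since $Q$ is convex, this set is convex, contains $Z$, and grows to $Q_0(Z)=Q$ as $\tau$ decreases. We show by induction that

$$Y_k\in Q_{N\theta_k}(\hat z_k).\tag{7}$$

This holds for $Y_0=\hat z_0$. Given (7), adding $N\theta_k(\hat z_{k+1}-\hat z_k)$ to both sides yields

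$$X_{k+1}\in Q_{N\theta_k}(\hat z_{k+1})\subseteq Q_{N\theta_{k+1}}(\hat z_{k+1})\subseteq Q.$$

The middle set contains $X_{k+1}$ and $\hat z_{k+1}$, hence also their convex combination $Y_{k+1}$. ∎

Fix a coordinate-wise minimizer $x^\#$, and put $F^\#=F(x^\#)$ and $(a)_+=\max\{a,0\}$. Let $v_{k,i}$ be the point obtained from $z_k$ by replacing its $i$th block with that of $x^\#$. The quantities used in [2] are

$$\begin{gathered}
D_k^\#=\sum_{i=1}^N\psi(v_{k,i})-(N-1)\psi(z_k)-\psi(x^\#),\qquad S_k^\#=\sum_{j=0}^{k-1}\frac{D_j^\#}{\theta_j},\\
C=\Big(1-\frac1N\Big)\big(F(x_0)-F^\#\big)_++\frac12\|x^\#-x_0\|_L^2.
\end{gathered}\tag{8}$$

**Theorem 1** ([2, Theorem 2])**:** Under Assumption 1, for every $k\ge1$,

$$\mathbb E[F(x_k)-F^\#]\le\frac{4N^2}{(k-1+2N)^2}\left[C+\frac1{N^2}\big(\mathbb E[S_k^\#]\big)_+\right].$$

*Proof:* All expectations are finite averages, and $D_j^\#>-\infty$. If $\mathbb E[S_k^\#]=+\infty$ there is nothing to prove, so we may assume that $v_{j,i}\in\operatorname{dom}\psi$ for all $j<k$ and all $i$. Put $R_j=\frac{N^2}2\|x^\#-z_j\|_L^2$.

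Fix $j<k$ and $i_0,\dots,i_{j-1}$. By convexity of $f$, the affine function

$$\ell(x,t)=f(y_j)+\langle\nabla f(y_j),x-y_j\rangle+t$$

satisfies $\ell\le G$. Up to an additive constant, $N\theta_j$ times the objective in step 3 equals

$$\phi(v)=\ell\big(Y_j+N\theta_j(\hat v-\hat z_j)\big)+\tfrac{N^2\theta_j^2}2\|v-z_j\|_L^2.$$

Suppose that $i_j=i$. Apply first (3), and then (4) on $(z_j+\operatorname{range}U_i)\cap\operatorname{dom}\psi$:

$$\begin{aligned}
G(X_{j+1})\le\phi(z_{j+1})&\le\phi(v_{j,i})-\tfrac{N^2\theta_j^2}2\|v_{j,i}-z_{j+1}\|_L^2\\
&=\ell\big(Y_j+N\theta_j(\hat v_{j,i}-\hat z_j)\big)+\theta_j^2(R_j-R_{j+1}).
\end{aligned}\tag{9}$$

The equality holds because $z_j$ and $z_{j+1}$ differ only in block $i$, where $v_{j,i}$ and $x^\#$ agree.

By the definitions of $v_{j,i}$ and $D_j^\#$,

$$\sum_{i=1}^N(\hat v_{j,i}-\hat z_j)=W-\hat z_j,\qquad\text{where } W=\big(x^\#,\ \psi(x^\#)+D_j^\#\big).$$

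Thus the argument of $\ell$ in (9), averaged over $i$, is $Y_j+\theta_j(W-\hat z_j)=(1-\theta_j)X_j+\theta_jW$. Since $\ell$ is affine, $\ell\le G$ and $G(W)=F^\#+D_j^\#$, averaging (9) gives

$$\mathbb E_{i_j}\big[G(X_{j+1})+\theta_j^2R_{j+1}\big]\le(1-\theta_j)G(X_j)+\theta_j\big(F^\#+D_j^\#\big)+\theta_j^2R_j.\tag{10}$$

Subtract $F^\#$, divide by $\theta_j^2$ and take full expectations. By the equality in (5), the sum over $j=0,\dots,k-1$ telescopes:

$$\frac{\mathbb E[G(X_k)-F^\#]}{\theta_{k-1}^2}+\mathbb E[R_k]\le N(N-1)\big(F(x_0)-F^\#\big)+R_0+\mathbb E[S_k^\#]\le N^2C+\big(\mathbb E[S_k^\#]\big)_+.$$

The theorem follows from Lemma 1, $R_k\ge0$ and $\theta_{k-1}\le2/(k-1+2N)$. ∎

The proof uses neither A.2 nor the minimality of $x^\#$, so the bound holds for every comparison point in $\operatorname{dom}\psi$. For separable $\psi$ all $D_j^\#$ vanish, and taking $x^\#$ optimal gives the single-block case of [4, Theorem 3].

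The conditions $x_0,x^\#\in\operatorname{dom}\psi$ are implicit in [2], since (8) subtracts the values of $\psi$ at these points. When $N=1$, the value $\psi(x_0)$ has coefficient zero in (8), and one might allow it to be infinite. The proof covers that reading too, if $\hat z_0$ is given any finite last coordinate: (7) at $k=0$ just says $Y_0=\hat z_0$, and $G(X_0)$ has coefficient zero in (10).

## IV. COMPARISON WITH THE EARLIER PROOF

### A. What is kept

Passing to the epigraph is a classical device of convex optimization. The use of (4) and the telescoping by (5) follow Tseng [8] and Fercoq and Richtárik [4]. The idea of bounding a majorant of $F(x_k)$ also comes from [4], and the term $D_k^\#$ comes from [2]. Those two papers write $x_k=\sum_{l\le k}\gamma_k^lz_l$ and work with

$$\hat F_k=f(x_k)+\sum_{l\le k}\gamma_k^l\psi(z_l).$$

Since (6) is the same linear recursion as the one for $x_k$, we have $G(X_k)=\hat F_k$. The simplification lies in how the two required properties of this quantity are established.

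### B. What is removed

The first property is $F(x_k)\le\hat F_k$. For it, [2] imports [4, Lemma 2], which derives a three-case recursion for the triangular array $\gamma_k^l$ and checks that each row is nonnegative and sums to one. Jensen's inequality is then applied. Lemma 1 replaces all of this and computes no weights.

The second property is the recursion (10). In [2] it requires:

- a virtual update $\tilde z_{k+1}$ of all blocks, with its own lemma;
- identities converting expectations at $z_{k+1}$ into expressions in $\tilde z_{k+1}$ and back;
- a regrouping of the values $\psi(z_l)$ by means of $\gamma_{k+1}^k+(N-1)\theta_k=(1-\theta_k)\gamma_k^k$.

None of these occurs above. Inequality (9) holds for every draw, and its average is immediate because $\ell$ is affine.

### C. Why an invariant remains

Knowing only that $x_k,z_k\in\operatorname{dom}\psi$ is not enough to control the next step. Take $n=N=2$, $f(x)=x^{(1)}$ and $L_1=L_2=1$, and let $\psi$ be the indicator function of the nonnegative orthant. From $x_k=(0,0)$ and $z_k=(1,0)$, the draw $i_k=1$ would give $z_{k+1}=(0,0)$ and $x_{k+1}=(-\theta_k,0)\notin\operatorname{dom}\psi$. A step-by-step proof must therefore exclude such states, which is the role of (7).

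## V. CONCLUSIONS

We have proved the bound of [2] for APPROX on nonseparable convex composite problems, with the same assumptions and constants. After the lift to the epigraph, the only ingredient added to a smooth-case argument is the inclusion (7). The conjecture in [2] that $S_k^\#$ is bounded is a separate question and is not addressed here.
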